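# Collisions Can Make Content Exponentially Fresher in Decentralized F-RANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fog radio access networks (F-RANs) cache time-critical content at enhanced remote radio heads (eRRHs), and collisions among requests are normally counted as a loss. We ask whether collisions can instead lower the optimal age of information (AoI). We consider one content provider, $N$ eRRHs that refresh with probability $r\le 1/2$ when requested, and $M$ synchronized content users (CUs). Each CU knows its index and the parameters, may send one request per slot, and observes only its own replies. Requests collide when more than $c$ reach one eRRH, and we assume $M\le cN$. Let $N_0=\min\{M,N\}$. Without collisions, we find the exact minimum average AoI over all history-dependent request policies. It has order $1/(N_0r)+1/\sqrt r$. For every $c<M$, we show that the minimum has order
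$$\frac1{N_0r}+\sqrt{\frac{M}{cN_0r}}+\log\frac1r .$$
We determine the leading constant when the first two terms dominate, and when the logarithm dominates and $M/c\to\infty$. For $M=N=1/r\to\infty$, the optimal AoI is asymptotically $\sqrt{\pi M/2}$ without collisions, $\frac{2\sqrt2}{3}\sqrt M$ on the classical collision channel $c=1$, and $\frac32\log_2M$ for $c=\lceil M/\log_2M\rceil$. The exponential gap persists for any number of providers with a common refresh probability.

## I. Introduction

Time-critical applications need content that is both nearby and recent. In an F-RAN, a content user (CU) sends its request to an enhanced remote radio head (eRRH). The eRRH answers from its cache or commands a content provider (CP) to send a new packet. Freshness is measured by the age of information (AoI) [2]. Since requests trigger the refreshes, a packet fetched for one CU can later serve others.

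Chen, Li and Yang [1] introduced this decentralized model in two versions. One is free of interference. In the other, simultaneous requests for the same CP at the same eRRH collide and go unanswered. They optimized stationary randomized requests in each version.

This paper asks: **when the CUs may use everything they have observed, which version is fresher?** A collision destroys requests and suppresses a refresh, so the interference-free network seems the obvious answer. However, a missing reply also tells a CU something about the other CUs. We show that this information can be worth far more than the lost requests. To cover both versions, we let an eRRH receive up to $c$ simultaneous requests, so that the versions in [1] are $c=\infty$ and $c=1$.

There are three difficulties.

(i) *Arbitrary policies.* Even without collisions, one CU can influence the timestamps that another sees. A lower bound must allow for all such signaling.

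(ii) *Perishable information.* The location of a fresh packet is useful only briefly. Signaling must go on forever, and its duration adds to the age.

(iii) *Limited service.* The limit that makes signaling possible also restricts how many CUs can collect a fresh packet.

### A. Related Work

*1) AoI with parallel caches.* Kaswan, Bastopcu and Ulukus [3] optimize fixed update rates in parallel relay networks. Shao et al. [4] analyze a greedy policy for one monitor that polls sensors of unknown age. Zhuang, Yang and Chen [5] give a bandit algorithm for adaptive requesting in the interference-free model of [1]. Their benchmark is a myopic regret rather than the minimum average AoI.

*2) AoI over collision channels.* Decentralized age-based access is studied in [6], [7]. Li, Zhao and Yang [8] find that tolerating some contention can outperform strict collision avoidance under energy constraints. These works compare policies on a given channel, whereas we compare the optima of different channels. Our parameter $c$ is the threshold case of multipacket reception [9].

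*3) Communication through collisions.* The idea of sending bits by deliberate collisions is not ours. Boursier and Perchet [10] use it to reach the centralized regret, up to a constant, in multiplayer bandits. There the unknown means are fixed and communication occupies a vanishing fraction of time. We also use binary countdown [11] and the standard rule of serving the stalest user first [12]. Signaling through cache contents appears in [13].

The closest work is [1], from which we depart in three respects. (i) Policies: its CUs request with fixed probabilities, while ours may use their whole history. (ii) Size: it analyzes collisions for two CUs and two eRRHs, while we allow all $M\le cN$. (iii) Bounds: it gives upper bounds on the AoI of the CUs, while we give matching upper and lower bounds on the optimum.

### B. Contributions

The main text treats one CP, a fixed command rate $r\le1/2$, and $M\le cN$. The CUs are synchronized, know their indices and the parameters, and may request in every slot.

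We first solve the interference-free problem exactly (Theorem 1). A fixed rotation is optimal, so history is useless there. The rotation causes no collisions when $M\le cN$. Hence a finite $c$ never raises the optimal AoI in this range.

For $c<M$, we prove two lower bounds (Theorem 2) and construct two deterministic policies (Theorems 3 and 4). Together they determine the optimal AoI up to absolute constants. They also determine it to first order in the two regimes stated in Theorem 5.

For $c=1$ and $N\ge M$, we find the limiting optimum as $r\to0$ and $M\sqrt r\to\mu\in(0,\infty]$. It is strictly below the interference-free optimum for every such $\mu$. The ratio is $4/(3\sqrt\pi)\approx0.752$ at $\mu=\infty$ (Theorem 6).

Section II gives the model. Sections III and IV treat networks without and with collisions. Section V evaluates an example, and Section VI concludes. The appendices contain the proofs and an extension to several CPs.

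## II. System Model

There are $M$ CUs, $N$ eRRHs and one CP. In each slot $t=0,1,\dots$, every CU sends at most one request to one eRRH. Fix $c\in\{1,2,\dots\}\cup\{\infty\}$.

An eRRH is *active* in a slot if at least one and at most $c$ requests are sent to it. Let $\gamma_n(t)$ be i.i.d. Bernoulli$(r)$ variables, where $0<r\le1/2$. If eRRH $n$ is active and $\gamma_n(t)=1$, it *refreshes*, meaning that it fetches a packet with timestamp $t$. Every active eRRH then returns its newest packet to all its requesters. If more than $c$ requests are sent to an eRRH, they collide, and there is no refresh and no reply. The network is interference-free when $c\ge M$.

We assume throughout that $M\le cN$, so the eRRHs together can carry one request from every CU. We write
$$q=1-r,\qquad \rho=-\ln q\in[r,1.39r],\qquad L=\log_2\frac1r,\qquad N_0=\min\{M,N\}.$$
For $c<M$, let $\kappa=cN_0/M$. Then $1\le\kappa\le c$.

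### A. Age of Information

All nodes initially hold a packet with timestamp $-1$. The AoI $h_m(t)$ of CU $m$ is $t$ minus the largest timestamp it holds at the start of slot $t$. This agrees with the recursions in [1].

A *window* $[s,s+t)$ consists of slots $s,\dots,s+t-1$. We have $h_m(s+t)\le t$ exactly when CU $m$ receives, within this window, a packet with timestamp at least $s$. The average AoI of the CUs is
$$J=\limsup_{T\to\infty}\frac1{MT}\sum_{t=1}^T\sum_{m=1}^M\mathbb E[h_m(t)].$$

### B. Decentralized Policies

**Definition 1.** In a *decentralized policy*, the request of CU $m$ in slot $t$ is a function of the parameters, $m$, $t$, a common random seed, and the outcomes of its own earlier requests. An outcome is either a timestamp or the absence of a reply. The seed is independent of the $\gamma_n(t)$.

Thus replies carry no control information. This class contains the stationary randomized request policies of [1]. The policies we construct do not use the seed, and every CU sends a request in every slot, as in the collision model of [1].

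### C. Optimization Problems

Let $J^*(c)$ be the infimum of $J$ over decentralized policies. We compare $J^*(c)$ for $c<M$ with $J^*(\infty)$ at the same $M$, $N$ and $r$.

## III. Optimal Policies without Collisions

Under the *rotation policy*, CU $m$ requests eRRH $1+((m+t)\bmod N_0)$ in slot $t$. Let $D_t=\sum_{j=1}^t\min\{j,N_0\}$.

**Theorem 1.** In the interference-free network the rotation policy is optimal, and
$$J^*(\infty)=\sum_{t\ge0}q^{D_t}=\Theta\Big(\frac1{N_0r}+\frac1{\sqrt r}\Big).\tag{1}$$
The rotation policy attains the same value for every $c$ with $M\le cN$. In particular, $J^*(c)\le J^*(\infty)$.

*Proof.* See Appendix A. ∎

The term $1/\sqrt r$ is a search cost. Until a CU finds a packet generated in the current window, it learns nothing about where one is. In $t$ slots it can inspect only about $t^2/2$ command decisions.

## IV. Optimal Policies with Collisions

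### A. Lower Bounds of $J^*(c)$

Let $S_\lambda(x)$ be the sum of the points in $[0,x]$ of a Poisson process of rate $\lambda$. For $\lambda,v>0$, define
$$A(\lambda,v)=\int_0^\infty\mathbb E\big(1-vS_\lambda(x)\big)_+\,dx .$$
For $c<M$, put
$$A^*=A\Big(N_0\rho,\frac cM\Big),\qquad \alpha=\frac{2\sqrt2}{3}.$$
A packet of age $y$ can have reached at most a fraction $cy/M$ of the CUs. The quantity $vS_\lambda(x)$ adds these fractions over all packets younger than $x$.

**Lemma 1.** Let $Z_k=\sum_{i=1}^k iE_i$, where the $E_i$ are i.i.d. exponential with mean one.

(i) $A(\lambda,v)=\lambda^{-1}\sum_{k\ge0}\mathbb E(1-vZ_k/\lambda)_+$.

(ii) $A$ is nonincreasing in each argument, and $A(\theta\lambda,\theta v)=A(\lambda,v)/\theta$ for $\theta>0$. In particular, $A$ is continuous.

(iii) $\max\{1/\lambda,\ \alpha/\sqrt{\lambda v}\}\le A(\lambda,v)\le 2/\lambda+\alpha/\sqrt{\lambda v}$.

*Proof.* See Appendix B. ∎

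**Theorem 2.** Let $c<M$.

(i) $J^*(c)\ge A^*-1$. This holds even if the requests are chosen by a controller that sees the entire past.

(ii) For every $\varepsilon>0$ there is $r_\varepsilon>0$, independent of $M$, $N$ and $c$, such that $J^*(c)\ge(\frac32-\varepsilon)L$ whenever $r\le r_\varepsilon$.

*Proof.* Part (i) counts the CUs that each packet can reach. For part (ii), collisions supply at most one bit per slot, and we show that finding $j$ new packets takes about $jL$ slots. Appendix C gives both arguments in full. ∎

### B. Upper Bounds of $J^*(c)$

A *team* is a set of exactly $c+1$ CUs. A team computes the OR of its members' bits in one slot, as follows. Members with bit 0 request a designated *meeting* eRRH, which nobody else uses. Members with bit 1 request another eRRH, called the *dump*. The meeting eRRH fails to reply exactly when all bits are 0, so every member learns the OR. CUs with no task also request the dump.

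A *$(G,H)$-group* consists of $G$ CUs and $H$ eRRHs reserved for them, where
$$c+1\le G\le2cH,\qquad H\ge3.$$
Put $d=\lfloor\log_{c+1}G\rfloor$.

**Lemma 2.** If each CU of a $(G,H)$-group holds an $\ell$-bit integer, all of them can learn the maximum in $27d\ell$ slots.

*Proof.* See Appendix D. ∎

**Definition 2 (sorted service).** Take a $(G,H)$-group with $H\le G$ and an integer $W\ge2$. Let
$$Q=\Big\lceil\frac G{cW}\Big\rceil,\qquad U=H-Q-1,\qquad V=27d\lceil\log_2H\rceil,$$
and assume $U\ge1$. Time is divided into frames $f=0,1,\dots$ of length $F=W+V$. All CUs maintain the same list of $Q$ *serving* eRRHs. They also maintain a label for each serving eRRH and each CU, initially $-1$. Frame $f$ has two phases.

1. *Work ($W$ slots).* Sort the CUs by increasing label, breaking ties by index. Cut them into $Q$ consecutive batches of size $cW$, the last possibly smaller. Each CU of batch $i$ requests the $i$th serving eRRH once, with at most $c$ doing so per slot. Its label becomes the larger of its own and that eRRH's. One of the other eRRHs is the dump, and the remaining $U$ are assigned to CUs $1,\dots,U$, the *probers*. In their other $W-1$ slots, probers request their assigned eRRHs and all other CUs request the dump.

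2. *Signaling ($V$ slots).* Prober $i$ holds the integer $i$ if its assigned eRRH refreshed during the work phase. Every other CU holds 0. The group computes the maximum. If it is $i>0$, the eRRH of prober $i$ enters at the head of the list with label $f$, and the last entry is removed.

**Lemma 3.** Let $\nu=\rho U(W-1)$ and $w=cW/G$. Under sorted service, the average AoI of the group is at most
$$F\big(2+(1+\nu)A(\nu,w)\big).$$

*Proof.* See Appendix E. ∎

**Theorem 3.** For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $c<M\le cN$ and $r\le1/2$,
$$J^*(c)\le(1+\varepsilon)A^*+C_\varepsilon L.$$

*Proof.* We divide the network into groups and run sorted service in each. The frames are long compared with the signaling phase, but short enough that most contain no refresh at a prober. Networks with few usable eRRHs run the rotation. The parameters are chosen in Appendix F. ∎

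**Theorem 4.** Consider a sequence of networks with $M\le cN$, $r\to0$, $M/c\to\infty$ and $A^*=o(L)$. Then $J^*(c)\le(\frac32+o(1))L$.

*Proof.* One team announces the address of a fresh packet at one bit per slot, while a few couriers relay each bit to the other teams of its group. The construction is in Appendix G. ∎

### C. Optimal AoI

**Theorem 5.** For all $c<M\le cN$ and $r\le1/2$,
$$J^*(c)=\Theta\Big(\frac1{N_0r}+\frac1{\sqrt{\kappa r}}+\log\frac1r\Big),\tag{2}$$
with absolute implied constants. Along any sequence of such networks with $r\to0$:

(i) if $A^*/L\to\infty$, then $J^*(c)=(1+o(1))A^*$;

(ii) if $A^*/L\to0$ and $M/c\to\infty$, then $J^*(c)=(\frac32+o(1))L$.

*Proof.* Since $J^*(c)\ge1$, Theorem 2 gives $J^*(c)\ge A^*/2$ and $J^*(c)=\Omega(L)$. Theorem 3 gives $J^*(c)=O(A^*+L)$. Now (2) follows from Lemma 1(iii) with $\lambda=N_0\rho$ and $\lambda v=\kappa\rho$. Part (i) follows from Theorems 2(i) and 3, and part (ii) from Theorems 2(ii) and 4. ∎

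The next result compares the two channels of [1].

**Theorem 6.** Let $N\ge M$, $r\to0$ and $M\sqrt r\to\mu\in(0,\infty]$. Then
$$\sqrt r\,J^*(1)\to\varphi(\mu),\qquad \sqrt r\,J^*(\infty)\to\psi(\mu)=\int_0^\infty e^{-\int_0^x\min\{y,\mu\}dy}\,dx,$$
where $\varphi(\mu)=A(\mu,1/\mu)$ for finite $\mu$ and $\varphi(\infty)=\alpha$. For every $\mu\in(0,\infty]$ we have $\varphi(\mu)<\psi(\mu)$. Moreover, $\varphi(\infty)/\psi(\infty)=4/(3\sqrt\pi)$.

*Proof.* See Appendix H. ∎

These results have the following interpretation.

(i) The terms of (2) are the time until some eRRH refreshes, the time to distribute fresh packets, and the time to name an eRRH that holds one.

(ii) By (1) and (2), the ratio $J^*(\infty)/J^*(c)$ tends to infinity exactly when $r\to0$, $N_0\sqrt r\to\infty$ and $\kappa\to\infty$. A large gain therefore needs spare reception capacity.

(iii) Let $M=N=1/r$. The optimal AoI has order $\sqrt{M/c}+\log M$ for $c<M$, and jumps back to $(1+o(1))\sqrt{\pi M/2}$ at $c=M$. For $c=\lceil M/\log_2M\rceil$ we have $A^*=O(\sqrt L)$, so the optimum is $(\frac32+o(1))\log_2M$.

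(iv) The gain comes from information. An interference-free eRRH that was allowed to withhold replies could imitate any finite $c$.

## V. Numerical Results

We evaluate an explicit example. No simulation is involved. Let $M=N=1/r=2^\ell$ and $c=M-1$, so that all CUs form one team. A frame has $F=\ell+4$ slots.

For two slots, CU $m$ requests eRRH $m$. In the next $\ell$ slots, the team uses binary countdown (Appendix D) to find the largest index $m<M$ whose eRRH refreshed. If there is one, the CUs collect its packet in the last two slots, half in each.

Frames succeed independently with probability $p=1-q^{2(M-1)}$. The age at the start of a frame has mean at most $F/p$. Hence $J^*(M-1)\le F/p+(F-1)/2$.

| $M$ | Optimum without collisions, from (1) | Upper bound for $c=M-1$ |
|---|---|---|
| $2^{8}$ | 20.0 | 19.4 |
| $2^{12}$ | 80.2 | 26.1 |
| $2^{16}$ | 320.8 | 32.7 |
| $2^{20}$ | 1283.4 | 39.3 |

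The two channels differ only when all $M$ CUs request the same eRRH.

## VI. Conclusions and Future Research

For synchronized CUs that may request in every slot, and for $M\le cN$, a limit on simultaneous requests never increases the optimal AoI of a single CP. It can reduce that AoI from order $1/\sqrt r$ to order $\log(1/r)$, and no further.

We have not determined the leading constant when $A^*$ and $L$ are comparable, or when $A^*=o(L)$ and $M/c$ stays bounded. Other open directions are overloaded networks with $M>cN$, request budgets below one per slot, and reply losses that cannot be distinguished from collisions.

## Appendix A. Proof of Theorem 1

**Step 1: lower bound.** Fix a CU $m$ and a window $[s,s+t)$. Condition on the seed and on all command variables before slot $s$. This fixes the caches and the history of the CU at time $s$.

Consider the requests the CU would make in the window if every eRRH kept returning the packet it held at time $s$. They form a deterministic sequence. Let $\mathcal S_j$ be the set of eRRHs that this sequence requests in the last $j$ slots of the window. Then $|\mathcal S_j|\le j$.

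Let $\mathcal E$ be the event that, for each $1\le j\le t$, no eRRH in $\mathcal S_j$ refreshes in slot $s+t-j$. On $\mathcal E$, induction over the slots shows that the CU follows the deterministic sequence and receives only packets generated before $s$. Thus $h_m(s+t)>t$ on $\mathcal E$.

The active eRRHs in a slot are determined by the past, and there are at most $N_0$ of them. Given the past, the condition for slot $s+t-j$ therefore holds with probability at least $q^{\min\{j,N_0\}}$. Hence
$$\Pr(h_m(s+t)>t)\ge q^{D_t}.\tag{3}$$

**Step 2: equality.** Under the rotation, each of the first $N_0$ eRRHs gets between 1 and $\lceil M/N_0\rceil\le c$ requests per slot, so all of them are active. Also $|\mathcal S_j|=\min\{j,N_0\}$, and $h_m(s+t)>t$ holds exactly on $\mathcal E$. So (3) is an equality. Since $\mathbb E[h_m(T)]=\sum_{t=0}^T\Pr(h_m(T)>t)$, the series in (1) follows.

Its order follows by comparison with integrals, using
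$$\tfrac12\min\{N_0t,t^2\}\le D_t\le\min\{N_0t,t^2\}.\tag{4}$$
∎

## Appendix B. Proof of Lemma 1

Let $0=T_0<T_1<\cdots$ be the origin and the Poisson points. On $[T_k,T_{k+1})$ we have $S_\lambda=T_1+\dots+T_k$. This sum is distributed as $Z_k/\lambda$. It is independent of $T_{k+1}-T_k$, which has mean $1/\lambda$. This proves (i).

The scaling in (ii) follows from (i). Monotonicity in $v$ is immediate, and monotonicity in $\lambda$ follows by superposition of Poisson processes.

For (iii), the term $k=0$ in (i) gives $A\ge1/\lambda$. Since $\mathbb ES_\lambda(x)=\lambda x^2/2$, Jensen's inequality gives
$$A\ge\int_0^\infty(1-\lambda vx^2/2)_+\,dx=\frac{\alpha}{\sqrt{\lambda v}}.$$

For the upper bound, let $T(z)=\inf\{x:S_\lambda(x)>z\}$ and $T'=\min\{T(z),x_0\}$. The process $S_\lambda(x)-\lambda x^2/2$ is a martingale, and $S_\lambda(T')\le z+T'$. Optional stopping and Jensen's inequality give $\lambda(\mathbb ET')^2/2\le z+\mathbb ET'$. Solving this inequality and letting $x_0\to\infty$ yields
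$$\mathbb ET(z)\le\frac2\lambda+\sqrt{\frac{2z}\lambda}.$$
Finally, $(1-vS)_+=\int_0^1\mathbf 1\{S\le u/v\}\,du$. Therefore $A=\int_0^1\mathbb ET(u/v)\,du\le2/\lambda+\alpha/\sqrt{\lambda v}$. ∎

## Appendix C. Proof of Theorem 2

**Part (i).** Put $\lambda=N_0\rho$ and $v=c/M$, and fix a window $[s,s+t)$. Let $X_j$ be the number of refreshes in slot $s+t-j$. Each of these packets reaches at most $cj$ CUs within the window. So the fraction of CUs with $h_m(s+t)>t$ is at least $(1-v\sum_{j\le t}jX_j)_+$.

Given the past, $X_j$ is stochastically dominated by a Binomial$(N_0,r)$ variable, and hence by a Poisson$(\lambda)$ variable. We may therefore couple $X_j\le X_j'$, where the $X_j'$ are independent Poisson$(\lambda)$ variables. Realizing $X_j'$ as the number of Poisson points in $(j,j+1]$ gives $\sum_{j\le t}jX_j'\le S_\lambda(t+1)$.

Let $f(x)=\mathbb E(1-vS_\lambda(x))_+$, which is nonincreasing and at most 1. Then
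$$J\ge\sum_{t\ge0}f(t+1)\ge\int_1^\infty f(x)\,dx\ge A^*-1.$$

**Part (ii).** Fix a CU. Suppose slot $\sigma'$ is the first in which it receives, from eRRH $n$, a packet with timestamp $\sigma\ge0$. We call this a *discovery* of the pair $(n,\sigma)$. The discovery occupies the slots $\sigma,\dots,\sigma'$, and its *length* is $\sigma'-\sigma+1$. Then $h_m(s+t)\le t$ exactly when $[s,s+t)$ contains a discovery.

**Lemma 4.** A given window of $t$ slots contains at least $j$ discoveries of a given CU with probability at most
$$2^t\binom{t(t+1)/2}{j}r^j\le2^t(t^2r)^j.$$

*Proof.* Condition on the seed and on all command variables before the window. Encode the CU's outcomes up to the $j$th discovery contained in the window. The code consists of the set of slots without a reply and the set of the $j$ pairs $(\sigma,\sigma')$. There are at most $2^t\binom{t(t+1)/2}{j}$ codes.

A code determines the requests and outcomes slot by slot. Indeed, each request is determined by earlier outcomes. A reply that is not one of the encoded discoveries equals the latest encoded discovery from that eRRH. If there is no such discovery, it equals the packet that the eRRH held at the start of the window.

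A code that can occur thus determines $j$ distinct pairs $(n,\sigma)$ with $\sigma$ in the window. It occurs only if $\gamma_n(\sigma)=1$ for all of them, which has probability $r^j$. A union bound completes the proof. ∎

Fix $\delta\in(0,1)$ and an integer $j\ge3$, and let $\tau=\lfloor(1-\delta)L\rfloor$. Then $2^\tau r\le r^\delta$. Call a window of length $j\tau$ *bad* if it contains at least $j$ discoveries, or a discovery of length at most $\tau$. By Lemma 4, it is bad with probability at most
$$\eta=(j^2\tau^2r^\delta)^j+j\tau^3r^\delta .$$
This tends to 0 as $r\to0$, uniformly in $M$, $N$, $c$ and the policy.

Let $0\le t<2\tau$, and take $(j-2)\tau$ windows of length $t$ with consecutive starting slots. They all lie in one window of length $j\tau$. If that window is not bad, it has fewer than $j$ discoveries, each of length at least $\tau+1$. Each of them lies in at most $(t-\tau)_+$ windows of length $t$. So the long-run average of $\Pr(h_m\le t)$ is at most
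$$\eta+\frac{j\,(t-\tau)_+}{(j-2)\tau}.$$
Summing the complementary probabilities over $0\le t<2\tau$ gives
$$J\ge\tau\Big(2-2\eta-\frac j{2(j-2)}\Big).$$
Choose $\delta$ small and $j$ large, and then take $r$ small. ∎

## Appendix D. Proof of Lemma 2

In a *round*, some disjoint teams each replace their members' bits by the team's OR. There are fewer than $2H\le3(H-1)$ such teams. With one dump and $H-1$ meeting eRRHs, a round takes three slots.

A block of $(c+1)^d$ CUs computes its OR in $d$ rounds. To see this, index the block by $\{0,\dots,c\}^d$ and use the lines in direction $i$ as the teams of round $i$.

Let $\beta=\lfloor G/(c+1)^d\rfloor$, so that $1\le\beta\le c$ and $G'=\beta(c+1)^d>G/2$. Any set of $G'$ CUs computes its OR in $2d+1$ rounds. First its $\beta$ blocks compute their ORs in parallel. Then one team from the set, containing a member of every block, computes an OR. Then the blocks compute their ORs again.

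Apply this to the first $G'$ CUs, then to the last $G'$, and then to the first $G'$ again. These two sets intersect and cover the group. So every CU learns the OR of the whole group within $9(2d+1)\le27d$ slots.

The maximum is found by binary countdown, starting at the most significant bit. A CU contributes its current bit if its higher bits agree with those already announced, and contributes 0 otherwise. The OR is the next bit of the maximum. This uses $\ell$ ORs. ∎

## Appendix E. Proof of Lemma 3

Timestamps never decrease, and there are no collisions at serving or probed eRRHs during a work phase. By induction, a node with label $l$ holds a packet with timestamp at least $lF$.

Let $Y_f$ indicate that an eRRH enters the list in frame $f$. Each probed eRRH is active in exactly $W-1$ work slots. So the $Y_f$ are i.i.d. Bernoulli$(p)$ with $p=1-e^{-\nu}$.

**Step 1: spread of labels.** Fix $f\ge0$. Let $n_u$ be the number of CUs with label at least $f$ at the end of frame $f+u$, so that $n_0=0$. Put $C_u=Y_f+\dots+Y_{f+u-1}$.

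In frame $f+u$, the serving eRRHs with label at least $f$ are the first $\min\{Q,C_u\}$ in the list. The CUs with label below $f$ come first in the sorted order. Since $cWQ\ge G$,
$$n_u=\min\{G,\ n_{u-1}+cWC_u\}=\min\Big\{G,\ cW\sum_{j=1}^ujY_{f+u-j}\Big\}.$$
The expected fraction of CUs with label below $f$ at that time is therefore
$$e_u=\mathbb E\Big(1-w\sum_{j=1}^ujY_j\Big)_+ .$$

**Step 2: ages.** A CU with label $l$ at the end of frame $f$ has age at most $(f-l+2)F$ throughout frame $f+1$. Also, $f-l$ is the number of $u\in\{0,\dots,f\}$ with $l<f-u$. So the average AoI is at most $F(2+\sum_{u\ge0}e_u)$.

The gaps between the ones of $(Y_j)$ are i.i.d. and distributed as $\Gamma_i=\lceil E_i/\nu\rceil$, which has mean $1/p$. Splitting the sum at these ones, as in Lemma 1(i), gives
$$\sum_{u\ge0}e_u=\frac1p\sum_{k\ge0}\mathbb E\Big(1-w\sum_{i\le k}i\Gamma_i\Big)_+\le\frac1p\sum_{k\ge0}\mathbb E\Big(1-\frac w\nu Z_k\Big)_+=\frac\nu pA(\nu,w).$$
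Finally, $\nu/p\le1+\nu$. ∎

## Appendix F. Proof of Theorem 3

We may assume $\varepsilon\le10^{-3}$. It suffices to obtain a factor $1+O(\varepsilon)$ with an absolute implied constant. Ignoring surplus eRRHs, assume $N=N_0\le M$.

The rotation has AoI at most $1/r$. By enlarging $C_\varepsilon$, we may therefore assume that $r$ is below a threshold depending only on $\varepsilon$. Write
$$\lambda=N\rho,\qquad v=\frac cM,\qquad a=\frac\alpha{\sqrt{\lambda v}}=\frac\alpha{\sqrt{\kappa\rho}}.$$
By Lemma 1, $\max\{1/\lambda,a\}\le A^*\le2/\lambda+a$.

**Step 1: $N\le r^{-1/3}$.** Since $D_t\ge N(t-N)$, the rotation has AoI at most
$$N+1+\frac1\lambda\le\frac{1+2N^2\rho}{\lambda}\le(1+\varepsilon)A^*.$$

**Step 2: $N>r^{-1/3}$ and $A^*\ge\varepsilon^{-4}L$.** Set
$$g=\max\{1,\lfloor\varepsilon\lambda a\rfloor\},\qquad W=\lceil\varepsilon^2A^*\rceil .$$
Divide the CUs into $g$ groups of sizes $G\in\{\lfloor M/g\rfloor,\lceil M/g\rceil\}$. Give each group $H=\lfloor N/g\rfloor$ eRRHs. We verify four facts.

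*(a) The groups are admissible.* If $g=1$, then $G=M\ge c+1$ and $N/g>r^{-1/3}$. If $g\ge2$, then $\varepsilon\lambda a\ge2$, so $A^*\le2a$ and $a\ge1$. In that case
$$\frac Mg\ge\frac{ca}{\varepsilon\alpha^2}\ge2c,\qquad\frac Ng\ge\frac{\sqrt\kappa}{\varepsilon\alpha\sqrt\rho}\ge r^{-1/3}.$$
In both cases $G\ge c+1$ and $3\le H\le G\le c(H+1)\le2cH$.

*(b) Grouping costs little.* We have
$$A(\lambda/g,gv)\le(1+2\varepsilon)A^*.\tag{5}$$
This is trivial for $g=1$. Otherwise the left side is at most $2g/\lambda+a\le(1+2\varepsilon)a$. Also $g\ge\max\{1,\varepsilon\lambda a/2\}$, which gives
$$\frac g\lambda\ge\frac\varepsilon4\Big(\frac2\lambda+a\Big)\ge\frac{\varepsilon A^*}4.\tag{6}$$

*(c) Signaling is short: $V\le\varepsilon W$.* By (6), $H\le4/(\varepsilon A^*\rho)\le1/r$. Hence $\lceil\log_2H\rceil\le2L$ and $d\le2+L/\log_2(c+1)$.

If $c\ge r^{-1/2}$, then $d\le4$ and $V\le216L\le\varepsilon^3A^*$. If $c<r^{-1/2}$, then $V\le162L^2$, while $A^*\ge\alpha/\sqrt{c\rho}\ge r^{-1/4}/2$. So again $V\le\varepsilon^3A^*$ for small $r$. In both cases $V\le\varepsilon W$.

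*(d) Almost all eRRHs are probed.* We have $Q\le2H/W+1$, $W\ge\varepsilon^{-2}$ and $M/g\ge N/g\ge r^{-1/3}$. For small $r$, it follows that $U\ge1$ and
$$\nu\ge(1-\varepsilon)W\lambda/g,\qquad w\ge(1-\varepsilon)Wgv .$$
By (6), also $\nu\le(W-1)\lambda/g\le4\varepsilon$.

Lemma 3, Lemma 1(ii) and (5) now bound the AoI of every group by
$$(1+\varepsilon)W\Big(2+\frac{(1+4\varepsilon)(1+2\varepsilon)A^*}{(1-\varepsilon)W}\Big)=(1+O(\varepsilon))A^*,$$
since $W\le2\varepsilon^2A^*$.

**Step 3: $A^*<\varepsilon^{-4}L$.** Use only $N'$ eRRHs, where $\lceil M/c\rceil\le N'\le N$, and put $A'=A(N'\rho,v)$.

At $N'=\lceil M/c\rceil$ we have $cN'/M<2$. Thus $A'\ge\alpha/\sqrt{2\rho}\ge\varepsilon^{-4}L$ for small $r$. By Lemma 1(ii), lowering $N'$ by one at most doubles $A'$. So some admissible $N'$ satisfies $\varepsilon^{-4}L\le A'\le2\varepsilon^{-4}L$. Step 1 or Step 2, applied to this smaller network, gives AoI $O(\varepsilon^{-4}L)$. ∎

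## Appendix G. Proof of Theorem 4

Again assume $N=N_0$. By Lemma 1(iii), the hypothesis $A^*=o(L)$ gives $NrL\to\infty$ and $\kappa rL^2\to\infty$. In particular, $\kappa/L\to\infty$. All statements below hold sufficiently far along the sequence.

Fix $\varepsilon\in(0,1/4)$ and set
$$W=\lceil\varepsilon L\rceil,\qquad B=\min\Big\{W,\Big\lfloor\frac{\varepsilon M}{c+1}\Big\rfloor\Big\},\qquad U=\min\Big\{\Big\lfloor\frac\kappa2\Big\rfloor,\Big\lfloor\frac1r\Big\rfloor\Big\}.$$
Either $B\ge\varepsilon L$ or $B\kappa\ge\varepsilon N/4$. Therefore
$$B\kappa rL\to\infty.\tag{7}$$

**Step 1: partition.** Form $\lfloor M/(B(c+1))\rfloor-1$ groups of $B$ teams each. Give every team $\lfloor\kappa\rfloor$ eRRHs. This leaves $M'$ CUs, where $B(c+1)\le M'\le2\varepsilon M$. It also leaves at least $M'N/M\ge B\kappa$ eRRHs.

The leftover network satisfies the hypotheses of Theorem 3. Its value of $A^*$ is at most $2/(B\kappa\rho)+\alpha/\sqrt{\kappa\rho}$, which is $o(L)$ by (7). Theorem 3, applied with parameter 1, gives it AoI $O(L)$ with an absolute constant. It thus contributes $O(\varepsilon L)$ to $J$.

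**Step 2: the policy of a group.** Each team has a meeting eRRH, a dump, and $U$ probers with one eRRH each. It also has two disjoint sets of $B$ *couriers*, none of whom is a prober. These fit because $c\ge\kappa$ and $B=o(\kappa)$. One set of couriers is on duty in even frames and the other in odd frames. Write $x_{i1},\dots,x_{iB}$ for the couriers of team $i$ who are on duty.

A frame has four phases.

1. For $W$ slots, every prober requests its own eRRH. It is *successful* if that eRRH refreshes.

2. By Lemma 2, the group finds the largest index $i$ of a team with a successful prober, or learns that there is none. Here $d=1$ because $B\le c$, so this takes $27\lceil\log_2(B+1)\rceil$ slots. If there is none, all CUs request dumps for the rest of the frame.

3. Team $i$ finds the largest index of its successful probers by binary countdown, using one slot for each of $\ell=\lceil\log_2(U+1)\rceil\le L+2$ bits. For every $j\ne i$, couriers $x_{ij}$ and $x_{ji}$ exchange teams after each slot, so every team keeps $c+1$ members. The courier currently in team $i$ contributes 0 and learns the announced bit. In the next slot it contributes that bit to an OR in team $j$, whose other members contribute 0. After $\ell+1$ slots, every CU except the couriers on duty knows the winning eRRH.

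4. These CUs request the winning eRRH, at most $c$ at a time, within $2B$ slots.

The frame length is $F\le(1+3\varepsilon+o(1))L$. Frames contain a successful prober independently, with probability $p=1-e^{-\rho BUW}$. If $U=\lfloor1/r\rfloor$, the exponent has magnitude at least $W/2$. Otherwise it has magnitude at least $\varepsilon B\kappa rL/4$. So $p\to1$ by (7).

**Step 3: ages.** In every successful frame, a CU that is never a courier receives a packet generated in that frame. Its age at the start of a frame has mean at most $F/p$. Its average AoI is therefore at most $F/p+(F-1)/2$.

A courier is served in every successful frame of one parity, so its average AoI is at most $2F/p+F$. Couriers form a fraction $2B/(c+1)=o(1)$ of the group.

Altogether, $J\le(\frac32+O(\varepsilon)+o(1))L$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## Appendix H. Proof of Theorem 6

Here $\kappa=1$, so $A^*\ge\alpha/\sqrt\rho$ and Theorem 5(i) applies. By Lemma 1(ii),
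$$\sqrt\rho\,A^*=A\Big(M\sqrt\rho,\frac1{M\sqrt\rho}\Big).$$
This tends to $\varphi(\mu)$, by continuity if $\mu<\infty$ and by Lemma 1(iii) if $\mu=\infty$. Also $\rho/r\to1$.

For the interference-free network, $\rho D_{\lfloor x/\sqrt r\rfloor}\to\int_0^x\min\{y,\mu\}\,dy$ for each $x$. Dominated convergence, justified by (4), gives the limit $\psi(\mu)$.

Let $\mu<\infty$, and let $T_i$ be the points of a Poisson process of rate $\mu$. Its probability generating functional gives
$$e^{-\int_0^x\min\{y,\mu\}dy}=\mathbb E\prod_{T_i\le x}\Big(1-\frac{T_i}\mu\Big)_+\ \ge\ \mathbb E\Big(1-\frac{S_\mu(x)}\mu\Big)_+ .$$
The inequality holds pointwise. It is strict when $[0,x]$ contains exactly two points and both are below $\mu$. This event has positive probability for every $x>0$. Integrating over $x$ gives $\psi(\mu)>\varphi(\mu)$.

Finally, $\psi(\infty)=\sqrt{\pi/2}$ and $\alpha/\sqrt{\pi/2}=4/(3\sqrt\pi)<1$. ∎

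## Appendix I. Generalizations

Suppose there are $K$ CPs. As in [1], a CU may send one request per CP in each slot, and only requests for the same CP collide. Commands are independent, with rate $r$ for every CP. A CU may use replies concerning one CP to choose its requests for another. Let $J_K^*(c)$ be the optimal AoI, averaged over CUs and CPs.

**Proposition 1.** For every $K\ge1$:

(i) if $c<M\le cN$, then $A^*-1\le J_K^*(c)\le J^*(c)$;

(ii) $J_K^*(\infty)\ge1/(8\sqrt{er})$. This remains true if the eRRHs choose their command probabilities from the history, provided these never exceed $r$.

*Proof.* (i) The lower bound is Theorem 2(i), whose proof allows arbitrary knowledge of the past. For the upper bound, run a single-CP policy separately for each CP.

(ii) Realize the commands by i.i.d. uniform variables $\xi_{nk}(t)$ on $[0,1]$, so that a refresh requires $\xi_{nk}(t)\le r$. Repeat the proof of Lemma 4, ordering discoveries by slot of reception and then by CP. Every request is answered, so the code is just a set of $j$ triples $(k,\sigma,\sigma')$. For $j=\lceil K/2\rceil$, a window of length $t$ contains at least $j$ discoveries with probability at most
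$$\binom{Kt(t+1)/2}{j}r^j\le\big(e\,t(t+1)r\big)^j .$$

Let $t\ge0$ be the largest integer with $e\,t(t+1)r\le1/2$. With probability at least $1/2$, more than half of the CPs have no discovery in the window. Their ages at its end are at least $t+1$. Hence $J_K^*(\infty)\ge(t+1)/4$.

By maximality, $2e(t+1)^2r\ge e(t+1)(t+2)r>1/2$. So $t+1>1/(2\sqrt{er})$. ∎

In particular, let $M=N=1/r$ and $c=\lceil M/\log_2M\rceil$. For every $K$, the optimal AoI is $O(\log M)$ with collisions and $\Omega(\sqrt M)$ without them.
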